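# Signal thresholds for variable selection in the Heckman model with bounded covariates and no exclusion restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

Without an exclusion restriction, an outcome coefficient in the Gaussian Heckman model can be confused with selection bias. We determine how large the nonzero outcome slopes must be for uniformly consistent variable selection, for every nondegenerate distribution of a fixed number of bounded covariates and a compact parameter box. The threshold is $n^{-1/6-1/(3m)}$, where $m$ is the order of contact between the inverse Mills ratio and the span of the outcome covariates. Its exponent is either $1/3$ or a rational number in $[1/6,5/18]$, and all these values occur for a suitable range of the selection intercept. The value $1/3$ was known for covariates with a density on a cube. When both equations use the same continuous covariates, adding the square of one of them raises the threshold to $n^{-1/4}$. A binary covariate in both equations raises it to $n^{-1/6}$. In designs with threshold $n^{-1/3}$ and at least two selection covariates, the adaptive Lasso with the best deterministic tuning has threshold $n^{-5/18}$. Tuning it by BIC recovers $n^{-1/3}$ up to a logarithmic factor.

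**Keywords** Adaptive Lasso · Inverse Mills ratio · Minimax lower bound · Sample selection · Singular information

## 1 Introduction

In many studies with a partially observed outcome, any covariate that affects whether the outcome is observed may also affect its value. Insurance status, for instance, may influence both the decision to seek care and the amount spent. The model of Heckman (1979) remains identified in this situation, but only through its functional form. It is then natural to ask how small an effect can be distinguished from zero.

Ogundimu (2022) proposed the adaptive Lasso (Zou 2006) for selecting variables in both equations. He established its oracle properties at a fixed parameter with nonsingular information, and studied small effects without an exclusion restriction by simulation. He also noted that oracle properties are pointwise, and so need not hold uniformly over the parameter space (see Leeb and Pötscher 2005).

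The obstacle to uniformity is that the information can be singular. Lee and Chesher (1986) studied this singularity, Rotnitzky et al. (2000) obtained the rate $n^{-1/6}$ in the singular direction, and Jin and Lee (2018) treated penalized estimation at a singular point. The work closest to ours is Song (2026). When the two equations share covariates whose density is bounded above and below on a cube, Song showed that the minimax rate for the outcome slopes and the threshold for recovering their support are both $n^{-1/3}$. That upper bound uses an estimator built from tests, and does not cover maximum likelihood or the adaptive Lasso. The density assumption excludes indicators, squares and interactions, which appear in most applied specifications.

We determine the threshold for every bounded design of fixed dimension, over a compact parameter box. The rate $n^{-1/3}$ turns out to be the most favourable case, and it is isolated: any design that fails to attain it has threshold at least $n^{-5/18}$. We describe the set of possible exponents and compute the exponent for the usual specifications. For designs with threshold $n^{-1/3}$, we then find how far the selection consistency of the adaptive Lasso extends.

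Section 2 describes the model and Sect. 3 the selection rules. The general results are in Sect. 4, and Sect. 5 applies them to common specifications. Section 6 concludes. Proofs are in the Appendix.

## 2 Sample selection model

The outcome and selection equations are

$$Y^*=\beta^Tx+\sigma\varepsilon_1,\qquad S^*=\gamma^Tw+\varepsilon_2 .$$

The errors are standard bivariate normal with correlation $\rho$, and are independent of the covariates. We observe $n$ independent copies of $(x,S,Y)$, where $S=I(S^*>0)$ and $Y=SY^*$. Write $\theta=(\beta,\gamma,\sigma,\rho)$, $c=\sigma\rho$ and $u=\gamma^Tw$. Let $\beta_*$ and $\gamma_*$ be the slope vectors, that is, $\beta$ and $\gamma$ without their intercepts. The following conditions hold throughout.

- **C1.** $x=(1,z_1,\dots,z_p)^T$ and $w=(1,z_1,\dots,z_q)^T$ with $1\le q\le p$, so there is no exclusion restriction. The law of $x$, called the design, is fixed and has bounded support, and $E(xx^T)$ is nonsingular.
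- **C2.** The parameter space $\Theta$ is given by $\beta\in[-B,B]^{p+1}$, $\gamma_*\in[-B,B]^q$, $\gamma_0\in J$, $\sigma\in[\sigma_-,\sigma_+]$ and $|\rho|\le\rho_+$. Here $B>0$, $J$ is a compact interval of positive length, $0<\sigma_-<\sigma_+$ and $0<\rho_+<1$.

We have $P(S=1\mid x)=\Phi(u)$, and an observed outcome has density

$$f(y\mid x)=\frac{1}{\sigma\Phi(u)}\,\phi\Big(\frac{y-\beta^Tx}{\sigma}\Big)\,\Phi\Big(\frac{u+\rho(y-\beta^Tx)/\sigma}{\sqrt{1-\rho^2}}\Big). \tag{1}$$

Let $l(\theta)$ be the log-likelihood of the sample and $\tilde\theta$ a maximizer over $\Theta$.

The inverse Mills ratio $\Lambda=\phi/\Phi$ satisfies $-1<\Lambda'<0$ and $\Lambda''>0$ (Sampford 1953). The first three cumulants of (1) are

$$\mu=\beta^Tx+c\Lambda(u),\qquad v=\sigma^2+c^2\Lambda'(u),\qquad c^3\Lambda''(u). \tag{2}$$

Let $\|\cdot\|$ be the $L^2$ norm under the design, and let $\mathcal V$ be the span of the components of $x$. Projection on $\mathcal V$ gives

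$$\Lambda(u)=\pi(\gamma)^Tx+R_\gamma(x),\qquad R_\gamma\perp\mathcal V .$$

We measure collinearity by

$$D(\gamma)=\|R_\gamma\|,\qquad D_{\min}(t)=\min\{D(\gamma):|\gamma_*|\ge t\},$$

where $\gamma$ ranges over the box in C2.

If $D(\gamma)=0$ for some $\gamma$ with $\gamma_*\ne0$, put $m=\infty$. Otherwise, as shown in Appendix A.2, there is a rational number $m\ge2$ such that $D_{\min}(t)\asymp t^m$ as $t\downarrow0$. We call $m$ the *contact order*. It depends on the design and on the range of $\gamma$.

## 3 Penalized estimation and selection rules

Let $\theta_1,\dots,\theta_{p+q}$ denote the slopes of both equations. The adaptive Lasso estimator $\hat\theta_\lambda$ is a global minimizer over $\Theta$ of

$$-l(\theta)+\lambda\sum_{j=1}^{p+q}\frac{|\theta_j|}{|\tilde\theta_j|}, \tag{3}$$

with $0/0=0$. This is criterion (10) of Ogundimu (2022). In the present scaling, his oracle theorem assumes $\lambda\to\infty$ and $\lambda=o(\sqrt n)$.

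Define $\mathrm{BIC}(\theta)=-2l(\theta)+\mathrm{df}(\theta)\log n$, where $\mathrm{df}$ counts the nonzero slopes. *Subset BIC* minimizes this over $\Theta$. The *BIC-tuned adaptive Lasso* minimizes it over $\{\hat\theta_\lambda:\lambda\ge0\}$. Minimization to within an additive constant is enough.

Let $\Theta(b,b')$ consist of the parameters whose nonzero outcome slopes are at least $b$, and whose nonzero selection slopes are at least $b'$, in absolute value. A rule is *consistent on* $\Theta(b_n,b_n')$ if the probability that it finds exactly the nonzero slopes of both equations tends to one uniformly on this set. We write $a_n\ll b_n$ for $a_n/b_n\to0$.

## 4 Asymptotic results

### 4.1 The minimax threshold

**Theorem 1 (Threshold).** *Assume C1–C2 and put*

$$\alpha=\frac16+\frac1{3m}.$$

*(i) Uniformly over $\Theta$, $|\tilde\beta_*-\beta_*|=O_p(n^{-\alpha})$ and $|\tilde\gamma-\gamma|=O_p(n^{-1/2})$. Hence thresholding the estimated slopes at $b_n/2$ and $b_n'/2$ is consistent on $\Theta(b_n,b_n')$ if $b_n\gg n^{-\alpha}$ and $b_n'\gg n^{-1/2}$.*

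*(ii) For every $K>0$ there is $\delta>0$ such that, for all large $n$, every rule misidentifies the nonzero outcome slopes with probability at least $\delta$ at some point of $\Theta(Kn^{-\alpha},Kn^{-1/3})$. Likewise, every estimator of $\beta_*$ errs by at least $Kn^{-\alpha}/2$ with probability at least $\delta$ at some such point. Both statements hold even if the design, $\gamma$, $\sigma$ and $|\rho|$ are known.*

*(iii) Subset BIC is consistent on $\Theta(b_n,b_n')$ if $b_n\gg(\log n/n)^{\alpha}$ and $b_n'\gg(\log n/n)^{1/2}$.*

The lower bound reverses the sign of $\rho$ and absorbs the linear part of the change in $\beta$. By (2), only the residual $cR_\gamma$ and the third cumulant reveal the reversal. It therefore cannot be detected reliably when $c\asymp n^{-1/6}$ and $D(\gamma)\lesssim n^{-1/3}$.

The parameters in this construction have nonsingular information, so assuming nonsingularity does not remove the bound. Part (ii) also gives the known-scale threshold, listed as open by Song (2026), provided that both signs of $\rho$ are allowed.

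### 4.2 The possible exponents

**Theorem 2 (Classification).** *Assume C1–C2.*

*(i) Either $m=2$ or $m\ge3$. Thus*

$$\alpha\in\{1/3\}\cup\big(\mathbb Q\cap[1/6,\,5/18]\big). \tag{4}$$

*If $x=w$, then either $m=2$ or $m\ge4$, so that $\alpha=1/3$ or $\alpha\le1/4$.*

*(ii) If $J\subset(-\infty,0.9]$, every number in (4) is the exponent of some design satisfying C1.*

The restriction on $J$ is used only to ensure that $\Lambda'''>0$ on $J$. Section 5 shows that the wider gap for $x=w$ is also sharp.

### 4.3 The adaptive Lasso

**Theorem 3 (Adaptive Lasso).** *Assume C1–C2 and $m=2$.*

*(i) If $q\ge2$ and $b_n\ll n^{-5/18}$, no deterministic sequence $\lambda_n\ge0$ makes $\hat\theta_{\lambda_n}$ consistent on $\Theta(b_n,b_n)$.*

*(ii) If $b_n\gg n^{-5/18}$, every sequence with $n^{1/6}\ll\lambda_n\ll nb_n^3$ does so.*

*(iii) The BIC-tuned adaptive Lasso is consistent on $\Theta(b_n,b_n)$ if $b_n\gg(\log n/n)^{1/3}$.*

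Two requirements conflict in (i). The initial estimate of a zero slope can be of order $n^{-1/3}$ while its score is of order $\sqrt n$, so removing it requires $\lambda\gtrsim n^{1/6}$. At other parameters, the penalty removes true slopes of smaller order than $(\lambda/n)^{1/3}$. Since the two difficulties arise at different parameters, a data-driven $\lambda$ can beat every deterministic sequence by a power of $n$.

## 5 Examples

### 5.1 Common specifications

**Theorem 4.** *Assume C1–C2.*

*(i) If the support of $(z_1,\dots,z_p)$ has nonempty interior, then $m=2$.*

*(ii) Let $x=w$ consist of an intercept, variables $t_1,\dots,t_k$ whose joint support has nonempty interior, and some of the products $t_it_j$. Then $m=4$ if at least one square $t_i^2$ is included, and $m=2$ otherwise.*

*(iii) If some covariate in $w$ takes exactly two values, then $m=\infty$.*

**Table 1** Thresholds when both equations use the same covariates

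| Covariates | $m$ | Threshold | Factor in $n$ that halves the threshold |
|---|---|---|---|
| Continuous, with or without pairwise interactions | 2 | $n^{-1/3}$ | 8 |
| The same, with at least one square | 4 | $n^{-1/4}$ | 16 |
| At least one indicator | $\infty$ | $n^{-1/6}$ | 64 |

Part (i) recovers the exponent of Song (2026). Part (iii) is the exact collinearity studied by Lee and Chesher (1986).

In (ii) one might expect $m=3$, since the regressors absorb the quadratic term of $\Lambda$. However, a small quadratic term in the selection index cancels the cubic term as well. A similar gain from reparametrization underlies geometric Hermite interpolation (de Boor et al. 1987). Further cancellation is ruled out by the inequality $5(\Lambda''')^2>3\Lambda''\Lambda''''$, which we prove in Lemma 4.

### 5.2 The ambulatory expenditure specification

The model fitted by Ogundimu (2022) has indicators for gender, ethnicity and insurance in both equations. Income is excluded from the outcome equation, a restriction that he describes as debatable. If income is admitted to both equations and the covariates are treated as bounded, Theorem 4(iii) gives the threshold $n^{-1/6}$. This is a worst-case statement about the specification. It does not assert that the parameters underlying those data are close to the worst case.

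## 6 Concluding remarks

Without an exclusion restriction, the choice of covariate terms changes the power of $n$ in the best uniform guarantee for variable selection. Under C1–C2, the contact order determines that power. Thresholded maximum likelihood attains it, and subset BIC attains it up to a logarithmic factor without knowledge of $m$ or of the signal size.

The results assume Gaussian errors and a fixed number of bounded covariates. Theorem 3 concerns $m=2$ and the exact criterion (3), and we have not analysed the quadratic approximation used to compute it. We also do not know which rational orders above 4 occur when $x=w$.

## Appendix

Constants in $\lesssim$ and $\asymp$ depend only on the design and $\Theta$, unless stated otherwise. The true parameter may vary with $n$, and stochastic orders are uniform in it.

### A.1 Likelihood bounds

Put $\xi_\theta(x)=(u,\mu,v,\kappa)$ with $\kappa=c^3$, and let $d(\theta,\bar\theta)=\|\xi_\theta-\xi_{\bar\theta}\|$. Coordinates of this kind go back to the centred skew-normal parametrization (Azzalini 1985). Song (2026) used the cumulants (2) to obtain analogues of Lemmas 1 and 2 on a cube. Let $h$ and $\mathrm{KL}$ be the Hellinger distance and the Kullback–Leibler divergence for one observation.

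**Lemma 1.** *The log-likelihood of one observation is $L(S,Y;\xi_\theta(x))$, where $L$ is continuously differentiable in $\xi$. The partial derivatives $L_u,L_\mu,L_v,L_\kappa$ are smooth in $(u,\mu,v,c)$. They and their derivatives are bounded, locally uniformly, by polynomials in $|Y|$. Moreover, $h^2\asymp\mathrm{KL}\asymp d^2$ on $\Theta\times\Theta$.*

*Proof.* Regard (1) as a function of $(u,\mu,v,c)$ on the open set $v>c^2\{1+\Lambda'(u)\}$. All derivatives of $\log\Phi$ grow at most polynomially. Hence $\log f$ is smooth, and it and its derivatives have locally uniform polynomial bounds in $|y|$. The moment generating function of $f$ is

$$\exp\Big\{\mu s+\tfrac12vs^2+\log\frac{\Phi(u+cs)}{\Phi(u)}-cs\Lambda(u)-\tfrac12c^2s^2\Lambda'(u)\Big\}.$$

Its first two derivatives in $c$ vanish at $c=0$. The Gaussian tails of $f$ permit differentiation under the integral. By uniqueness of Laplace transforms, $\partial_cf=\partial_c^2f=0$ at $c=0$, and the same then holds for $\log f$.

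Taylor's formula gives $\partial_c\log f=c^2G$, where $G$ is smooth with the same polynomial bounds. Thus $\partial_\kappa\log f=G/3$, which proves the assertions about $L$.

The values $\xi_\theta(x)$ lie in a compact subset of the domain. Using the mean value theorem for nearby pairs and the bound on $|L|$ for the other pairs, we obtain on this subset

$$|L(S,Y;\xi)-L(S,Y;\bar\xi)|\lesssim(1+|Y|)^{N}|\xi-\bar\xi| \tag{5}$$

for some $N$. Any two densities satisfy $\mathrm{KL}(f_1,f_2)\le\int(f_1+f_2)\log^2(f_1/f_2)$. Therefore $h^2\le\mathrm{KL}\lesssim d^2$.

Conversely, by Cauchy–Schwarz, the moments $E(SY^j\mid x)$, $0\le j\le3$, differ under $\theta$ and $\bar\theta$ by at most a constant times the conditional Hellinger distance. The functions $\phi$, $\Phi$ and $\Lambda''$ are bounded away from zero on the range of $u$. By (2), $\xi$ is therefore a Lipschitz function of these moments. Squaring and integrating over $x$ gives $d\lesssim h$. ∎

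**Lemma 2.** *Let $\pi_*$ be the slope part of $\pi$, and pad $\gamma_*$ with zeros to length $p$. Then*

$$\pi_*(\gamma)=\Lambda'(\gamma_0)\gamma_*+O(|\gamma_*|^2),\qquad|\pi_*(\gamma)|\asymp|\gamma_*|,\qquad D(\gamma)\lesssim|\gamma_*|^2. \tag{6}$$

*For $\theta,\bar\theta\in\Theta$, with $d=d(\theta,\bar\theta)$ and $e=|\bar c-c|$,*

$$|\bar\gamma-\gamma|+|\bar c^3-c^3|+e^3+eD(\gamma)+|\bar\beta-\beta+(\bar c-c)\pi(\gamma)|\lesssim d, \tag{7}$$

*and $|\bar\theta-\theta|\lesssim d+e$.*

*Proof.* Taylor expansion of $\Lambda$ at $\gamma_0$ gives (6), apart from the lower bound on $|\pi_*|$. For that bound, note that $u\in\mathcal V$ and that $\Lambda'$ is negative and bounded away from zero on the range of $u$. Hence

$$|\mathrm{Cov}(\pi^Tx,u)|=|\mathrm{Cov}(\Lambda(u),u)|\gtrsim\mathrm{Var}(u),$$

and Cauchy–Schwarz gives $|\pi_*|\gtrsim|\gamma_*|$.

The first and last coordinates of $\xi$ control the first two terms of (7), and $e^3\le4|\bar c^3-c^3|$. Replacing $\bar u$ by $u$ in the second coordinate costs $O(d)$, so

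$$\|(\bar\beta-\beta)^Tx+(\bar c-c)\Lambda(u)\|\lesssim d .$$

Projecting on $\mathcal V$ and on its orthogonal complement gives the last two terms of (7). Finally, the third coordinate gives $|\bar\sigma-\sigma|\lesssim d+e$. ∎

**Lemma 3.** *Let $\theta$ be the true parameter.*

*(i) For some constant $k>0$,*

$$\sup_{\bar\theta\in\Theta}\{l(\bar\theta)-l(\theta)+knd(\theta,\bar\theta)^2\}=O_p(1).$$

*(ii) Let $s(x,S,Y;\bar\theta)$ have mean zero under $\bar\theta$. Suppose that it and its gradient in $\bar\theta$ are bounded by a polynomial in $|Y|$. Then, uniformly in $\bar\theta$,*

$$\Big|\sum_is(x_i,S_i,Y_i;\bar\theta)\Big|\le O_p(\sqrt n)+O\{nd(\theta,\bar\theta)\}.$$

*Proof.* We use the following maximal inequality (van der Vaart 1998, Example 19.7 and Corollary 19.35). Suppose that functions $g_\psi$, indexed by a subset of a ball of radius $r$ in a fixed dimension, satisfy $|g_\psi-g_{\psi'}|\le F|\psi-\psi'|$. Then, for any fixed index $\psi_0$, the centred sample sums of $g_\psi-g_{\psi_0}$ have expected absolute supremum $O\{\sqrt n\,r(EF^2)^{1/2}\}$.

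Fix $\epsilon>0$ and consider the ball $d(\theta,\bar\theta)\le\epsilon$. Freeze the nonlinear terms at the true index $u$ by setting

$$\xi^\circ_{\bar\theta}=\big(\bar u,\ \bar\beta^Tx+\bar c\Lambda(u),\ \bar\sigma^2+\bar c^2\Lambda'(u),\ \bar c^3\big).$$

These functions lie in a linear space of dimension at most $p+q+6$. Let $(\varphi_j)$ be an orthonormal basis of it. Let $\psi(\bar\theta)$ list the coordinates of $\xi^\circ_{\bar\theta}-\xi_\theta$ in this basis, followed by $\epsilon\bar c$.

On the ball we have $|\bar\gamma-\gamma|\lesssim\epsilon$, and hence $|\psi(\bar\theta)|\lesssim\epsilon$. Between two points $\bar\theta$ and $\check\theta$ of the ball, the remainder $\xi-\xi^\circ$ changes by $O(|\bar\gamma-\check\gamma|+\epsilon|\bar c-\check c|)$, uniformly in $x$. Therefore

$$|\xi_{\bar\theta}(x)-\xi_{\check\theta}(x)|\lesssim\Big(1+\sum_j|\varphi_j(x)|\Big)\,|\psi(\bar\theta)-\psi(\check\theta)|.$$

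By orthonormality, the first factor on the right has second moment bounded independently of $\theta$.

Put $Z(\bar\theta)=l(\bar\theta)-l(\theta)+n\mathrm{KL}(\theta,\bar\theta)$. By (5) and the maximal inequality, $E\sup_{d\le\epsilon}|Z|\lesssim\sqrt n\,\epsilon$. Choose $k$ with $\mathrm{KL}\ge2kd^2$, so that the supremum in (i) is at most $\sup(Z-knd^2)$. Apply Markov's inequality on $\{nd^2\le t\}$ and on each shell $\{4^{j-1}t<nd^2\le4^jt\}$. The probability that this supremum exceeds $t$ is then $O(t^{-1/2}\sum_{j\ge0}2^{-j})$, which proves (i).

In (ii), the centred sum is uniformly $O_p(\sqrt n)$ by the maximal inequality. By Cauchy–Schwarz, the mean of one term is $O(h)=O(d)$. ∎

### A.2 The contact order and the proof of Theorem 1

Since $x$ is bounded and $\Lambda$ extends holomorphically to a neighbourhood of every compact interval,

$$D(\gamma)^2=E\{\Lambda(u)^2\}-E\{\Lambda(u)x\}^T\{E(xx^T)\}^{-1}E\{\Lambda(u)x\}$$

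is real analytic. Thus $D_{\min}$ is definable in the real field with restricted analytic functions. A function of one variable definable in that structure either vanishes near $0^+$, or is asymptotic to $at^m$ with $a\ne0$ and $m$ rational (van den Dries 1986; van den Dries and Miller 1996).

Suppose that $D(\gamma)>0$ whenever $\gamma_*\ne0$. Compactness then excludes the first alternative, and (6) gives $m\ge2$. Since $D_{\min}$ is nondecreasing, $D(\gamma)\gtrsim|\gamma_*|^m$ on the whole box.

*Proof of (i).* For finite $m$, (7) gives

$$e|\gamma_*|=(e|\gamma_*|^m)^{1/m}\,e^{1-1/m}\lesssim d^{1/m+(1-1/m)/3}=d^{2\alpha}.$$

For $m=\infty$, the same bound follows from $e\lesssim d^{1/3}$. By (6) and (7),

$$|\bar\beta_*-\beta_*|\lesssim d^{2\alpha},\qquad|\bar\gamma-\gamma|\lesssim d. \tag{8}$$

Lemma 3(i) gives $d(\theta,\tilde\theta)=O_p(n^{-1/2})$, which proves (i).

*Proof of (ii).* Constants here may depend on $K$. Put $t=n^{-1/(3m)}\ge n^{-1/6}$. By the definition of $m$, there is a $\gamma$ with $|\gamma_*|\gtrsim t$ and $D(\gamma)\lesssim n^{-1/3}$. Set to zero those of its slopes that are smaller than $Kn^{-1/3}$ in absolute value. Since $D$ is Lipschitz, both bounds remain valid for large $n$. By (6), some $j\ge1$ has $|\pi_j(\gamma)|\gtrsim t$.

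Fix $\sigma$ and let $c=K_1n^{-1/6}$. Define $\theta$ by taking $\beta_0=\beta_j=0$ and all other outcome slopes equal to $B/2$. Define $\bar\theta$ by keeping $\gamma$ and $\sigma$ and setting

$$\bar\rho=-\rho,\qquad\bar\beta=\beta+2c\,\pi(\gamma).$$

Then $|\bar\beta_j|\gtrsim K_1n^{-\alpha}$. For a large constant $K_1$ and all large $n$, both points lie in $\Theta(Kn^{-\alpha},Kn^{-1/3})$, and their outcome supports differ. Moreover,

$$\xi_{\bar\theta}-\xi_\theta=(0,\,-2cR_\gamma,\,0,\,-2c^3),$$

so $n\mathrm{KL}(\theta,\bar\theta)=O(1)$ by Lemma 1. The two error probabilities of any test between these points sum to at least $\frac12e^{-n\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6). This proves both assertions.

The information is nonsingular at both points. Indeed, when $c\ne0$, every competitor satisfies $e\le4|\bar c^3-c^3|/(3c^2)$. By Lemmas 1 and 2, $\mathrm{KL}$ then grows at least quadratically in the parameter difference.

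*Proof of (iii).* We prove a more general statement for later use. Suppose that, with probability tending to one, a random subset of $\Theta$ contains a point with the true support and with log-likelihood at least $l(\theta)-O_p(1)$. If $\hat\theta$ minimizes BIC over this subset, Lemma 3(i) gives

$$2knd(\theta,\hat\theta)^2+\{\mathrm{df}(\hat\theta)-\mathrm{df}(\theta)\}\log n\le O_p(1). \tag{9}$$

Hence $d^2=O_p(\log n/n)$, and $\mathrm{df}(\hat\theta)\le\mathrm{df}(\theta)$ with probability tending to one. By (8) and the signal conditions, no true variable is omitted, so the supports agree. For subset BIC, the required point is $\theta$ itself. ∎

### A.3 Proofs of Theorems 2 and 4

We use the following fact several times.

**(P)** If $u$ is a nonconstant polynomial in several variables, then $\Lambda(u)$ does not equal a polynomial on any open set.

Otherwise the equality would hold everywhere, by analyticity. Along some ray, $u\to+\infty$ or $u\to-\infty$. On that ray, $\Lambda(u)$ or $\Lambda(u)+u$, respectively, would be a positive polynomial tending to zero, which is impossible.

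*Proof of Theorem 2(i).* Suppose first that no nonconstant $g$ in the span of $w$ has $g^2\in\mathcal V$. By compactness of the unit sphere, $(u-\gamma_0)^2$ is at distance $\gtrsim|\gamma_*|^2$ from $\mathcal V$. Since $\Lambda''>0$, Taylor expansion gives $D(\gamma)\gtrsim|\gamma_*|^2$ for small $\gamma_*$, uniformly in $\gamma_0$. Hence $m\in\{2,\infty\}$ in this case.

Now suppose that such a $g$ exists, and take $s$ in the interior of $J$. The index $u=s+tg$ has $|\gamma_*|\asymp t$ and $D=O(t^3)$, so $m\ge3$.

If $x=w$, then $g^2$ also lies in the span of $w$, and we may take

$$u=s+tg-\frac{\Lambda'''(s)}{6\Lambda''(s)}\,t^2g^2 .$$

In the expansion of $\Lambda(u)$ in $t$, the terms up to $t^2$ lie in $\mathcal V$ and the term in $t^3$ vanishes. Hence $D=O(t^4)$ and $m\ge4$. ∎

*Proof of Theorem 2(ii).* Theorem 4 supplies $m=2$ and $m=\infty$. Write a given rational $m\ge3$ as $2+r/s$, with integers $r\ge s\ge1$, and fix an integer $N\ge m$.

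Let $(t_0,\dots,t_r)$ be uniform on $[-1,1]^{r+1}$, and let $w=(1,t_0,\dots,t_r)^T$. Let $\mathcal V$ consist of the polynomials $P$ of degree at most $N$ whose derivatives at the origin satisfy

$$\partial_i\partial_jP=\partial_{i'}\partial_{j'}P\ \ (i+j=i'+j'),\qquad\partial_i\partial_jP=0\ \ (i+j\ge r),\qquad\partial_0\partial_sP=\partial_0^3P .$$

This space contains all affine functions, so $w$ extends to a basis $x$ of $\mathcal V$, and C1 holds. By (P), $D>0$ whenever $\gamma_*\ne0$.

Write $u=\gamma_0+\sum_jg_jt_j$ and $\epsilon=|g|$. Put $a=\Lambda'''(\gamma_0)/\Lambda''(\gamma_0)$, which is positive and of order one by Lemma 4 below. The Taylor polynomial of $\Lambda(u)$ of degree $N$ has error $O(\epsilon^{N+1})$. Its distance from $\mathcal V$ is comparable to its largest violation of the defining equations, and hence to

$$F=\max\Big\{\max_{i+j=i'+j'}|g_ig_j-g_{i'}g_{j'}|,\ \ \max_{i+j\ge r}|g_ig_j|,\ \ |g_0g_s-ag_0^3|\Big\}.$$

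Taking $g_j=ty^j$ with $y=(at)^{1/s}$ gives $\epsilon\asymp t$ and $F=t^2y^r\asymp t^m$ as $t\downarrow0$.

It remains to exclude a sequence with $\epsilon\to0$ and $F=o(\epsilon^m)$. Any limit $\nu$ of $g/\epsilon$ along such a sequence has $\nu_r=0$ and $\nu_j^2=\nu_{j-1}\nu_{j+1}$ for $0<j<r$. Thus $\nu_1=\dots=\nu_r=0$ and $|g_0|\sim\epsilon$. The ratios $y_j=g_j/g_0$ then satisfy

$$y_{j+1}=y_1y_j+o(\epsilon^{r/s})\ \ (j<r),\qquad y_s=ag_0+o(\epsilon^{r/s}),\qquad y_r=o(\epsilon^{r/s}).$$

The first relation gives $y_j=y_1^j+o(\epsilon^{r/s})$. Since $r\ge s$, the second gives $|y_1|^s\asymp\epsilon$. Hence $|y_r|\asymp\epsilon^{r/s}$, which contradicts the third. ∎

**Lemma 4.** *We have $\Lambda'''>0$ on $(-\infty,0.9]$, and $5(\Lambda''')^2>3\Lambda''\Lambda''''$ on $\mathbb R$.*

*Proof.* Write

$$A_j=\Lambda^{(j)}(y),\qquad T=y+2\Lambda,\qquad Q=T'=1+2A_1,\qquad H=5A_3^2-3A_2A_4 .$$

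Repeated differentiation of $A_1=-\Lambda(y+\Lambda)$ gives

$$A_2=-\Lambda-TA_1,\qquad A_3=-2A_1(1+A_1)-TA_2,$$

$$A_4=-3QA_2-TA_3,\qquad A_5=-6A_2^2-4QA_3-TA_4 .$$

Let $\omega=e^{y^2/2}\Phi(y)^2$, so that $\omega'=T\omega$. These identities give

$$(\omega A_3)'=-3\omega QA_2,\qquad(\omega H)'=\omega\{18A_2^3+A_3(2A_4-3QA_2)\}. \tag{10}$$

Both $\omega A_3$ and $\omega H$ tend to zero at $-\infty$, because the $A_j$ grow at most polynomially.

We use the values $\Lambda(0.9)=0.32610\ldots$ and $\Lambda(1.5)=0.1387\ldots$. They imply

$$A_3(0.9)>0.02,\qquad Q(0.9)>0.19,\qquad T(1.5)<1.8,\qquad Q(1.5)>0.5 .$$

The function $Q$ is increasing, and $Q(0)=1-4/\pi<0$. By (10), $\omega A_3$ first increases from zero and then decreases. It is positive at $0.9$, so $A_3>0$ on $(-\infty,0.9]$.

Suppose that $H(y)\le0$ at some $y\le0.9$. Then $A_4>0$, and so $-3QA_2=A_4+TA_3>0$. By (10), $(\omega H)'>0$ at every such point. It follows that $\omega H$ is negative and increasing on the whole half-line to the left of $y$. This contradicts its limit at $-\infty$.

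Suppose next that $H(y)\le0$ at some $y\ge0.9$, where $Q>0$ and $T$ is increasing. With $r=-A_3/A_2$ we have

$$H/A_2^2=5r^2-3Tr+9Q .$$

Therefore $T^2\ge20Q$ and $r<3T/5$. Put $s=y+\Lambda<T$. Then $A_2=\Lambda(Ts-1)$, and

$$r=T-\frac{2s(1+A_1)}{Ts-1}>T-\frac{2T}{Ts-1}.$$

Thus $y^2<Ts<6$, and so $y<2.5$. However, $T^2<3.3<20Q$ on $[0.9,1.5]$, and $T^2<2.8^2<10<20Q$ on $[1.5,2.5]$. This contradicts $T^2\ge20Q$. ∎

*Proof of Theorem 4.* For (iii), let $u$ depend only on the binary covariate. Every function of that covariate is affine in it, so $D=0$.

In (i) and (ii), (P) shows that $m<\infty$. In (i), and in (ii) without squares, no nonconstant $g$ in the span of $w$ has $g^2\in\mathcal V$. The proof of Theorem 2(i) then gives $m=2$. When a square is included, the same proof gives $m\ge4$.

To prove $m\le4$, suppose that $D=o(\epsilon^4)$ along a sequence with $\epsilon=|\gamma_*|\to0$ and $\gamma_0$ convergent. Write $u=\gamma_0+P_1+P_2$, where $P_j$ is homogeneous of degree $j$ in $(t_1,\dots,t_k)$. With $a_j=\Lambda^{(j)}(\gamma_0)/j!$,

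$$\Lambda(u)=\sum_{j=0}^4a_j(P_1+P_2)^j+O(\epsilon^5).$$

On polynomials of degree at most eight, $\|\cdot\|$ is equivalent to the coefficient norm. Members of $\mathcal V$ have degree at most two. The homogeneous parts of degrees three and four must therefore satisfy

$$2a_2P_1P_2+a_3P_1^3=o(\epsilon^4),\qquad a_2P_2^2+3a_3P_1^2P_2+a_4P_1^4=o(\epsilon^4).$$

The second relation gives $\|P_2\|\lesssim\epsilon^2$, and hence $\|P_1\|\asymp\epsilon$. Pass to limits $\bar P_1\ne0$ and $\bar P_2$ of $P_1/\epsilon$ and $P_2/\epsilon^2$. The first relation gives $\bar P_2=-a_3\bar P_1^2/(2a_2)$. The second then gives

$$0=a_4-\frac{5a_3^2}{4a_2}=-\frac{5(\Lambda''')^2-3\Lambda''\Lambda''''}{72\Lambda''}$$

at the limiting intercept. This contradicts Lemma 4. ∎

### A.4 Proof of Theorem 3

Write $\hat\theta=\hat\theta_\lambda$ and $\hat d=d(\theta,\hat\theta)$. Comparing (3) at $\hat\theta$ and at $\theta$, and using Lemma 3(i), gives

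$$kn\hat d^2\le O_p(1)+\lambda\sum_j\frac{|\theta_j|-|\hat\theta_j|}{|\tilde\theta_j|}. \tag{11}$$

In every case below, the nonzero slopes are $\gg n^{-1/3}$. By Theorem 1(i), $\tilde\theta_j/\theta_j\to1$ in probability for these slopes. Hence

$$n\hat d^2=O_p(1+\lambda). \tag{12}$$

*Proof of (i).* By passing to a subsequence, it suffices to treat three cases. In each we take $\rho=0$ and $\beta_0=0$, with fixed interior values of $\gamma_0$ and $\sigma$. Slopes that are not mentioned are zero. Let $\mathcal A$ be the event that $\hat\theta$ has the true support.

**Case 1: $\lambda\ll n^{1/6}$.** Take $\gamma_1=\gamma_2=n^{-1/6}$. We first show that the event

$$\mathcal E=\{\min(|\tilde\beta_1|,|\tilde\beta_2|)\ge n^{-1/3}\}$$

has probability bounded away from zero. Define $\bar\theta$ by

$$\bar\gamma=\gamma,\qquad\bar c=K_1n^{-1/6},\qquad\bar\beta=-\bar c\,\pi(\gamma),\qquad\bar\sigma^2=\sigma^2-\bar c^2\Lambda'(\gamma_0).$$

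Then $\xi_{\bar\theta}-\xi_\theta=(0,\ \bar cR_\gamma,\ \bar c^2\{\Lambda'(u)-\Lambda'(\gamma_0)\},\ \bar c^3)$, so $n\mathrm{KL}(\bar\theta,\theta)=O(1)$ for fixed $K_1$. Under $\bar\theta$, (7) gives

$$\tilde c^3=n^{-1/2}\{K_1^3+O_p(1)\},\qquad\tilde\beta=-\tilde c\,\pi(\gamma)+O_p(n^{-1/2}),$$

with bounds that do not depend on $K_1$. By (6), $|\pi_1|\asymp|\pi_2|\asymp n^{-1/6}$. Hence $P_{\bar\theta}(\mathcal E)\ge1/2$ for a large constant $K_1$ and all large $n$. The inequality

$$n\mathrm{KL}(\bar\theta,\theta)\ge P_{\bar\theta}(\mathcal E)\log\{1/P_\theta(\mathcal E)\}-\log2$$

now gives $\liminf P_\theta(\mathcal E)>0$.

It remains to show that $P_\theta(\mathcal A\cap\mathcal E)\to0$. By (12), $\hat d=o_p(n^{-5/12})$. On $\mathcal A$ we have $\hat\beta_*=\beta_*=0$, so (7) gives $|\hat c|\lesssim n^{1/6}\hat d$. By Lemma 2, $|\hat\theta-\theta|=o_p(n^{-1/4})$ on $\mathcal A$.

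Choose a fixed nonzero $g=a_0+a_1z_1+a_2z_2$ orthogonal to $1$ and to $z_1+z_2$. Put $U=\sum_{j=0}^2a_j\,\partial l/\partial\beta_j$, so that

$$U(\theta)=\sigma^{-1}\sum_iS_i\,g(x_i)\,\varepsilon_{1i}.$$

At $\rho=0$, the error $\varepsilon_1$ is independent of $(x,S)$. Each summand is therefore uncorrelated with the scores for $\gamma$ and $\sigma$. Its covariances with the scores for $\beta_0$ and $\rho$ are $E\{g\Phi(u)\}/\sigma^2$ and $E\{g\phi(u)\}/\sigma$. Both are $O(n^{-1/3})$, by the choice of $g$.

The Hessian of $l$ at $\theta$ differs from its mean by $O_p(\sqrt n)$, and the third derivatives of $l$ are uniformly $O_p(n)$. On $\mathcal A$, where $\hat\beta_*=\beta_*$, Taylor expansion gives

$$U(\hat\theta)=U(\theta)+O_p\big(n^{2/3}|\hat\theta-\theta|+n|\hat\theta-\theta|^2\big)=U(\theta)+o_p(\sqrt n).$$

On $\mathcal A\cap\mathcal E$, apart from the event of vanishing probability that $\hat\beta_0$ is on the boundary, the optimality conditions give $|U(\hat\theta)|\lesssim\lambda n^{1/3}=o(\sqrt n)$. But $U(\theta)/\sqrt n$ has a nondegenerate normal limit. Hence $P_\theta(\mathcal A\cap\mathcal E)\to0$, and $\limsup P_\theta(\mathcal A)<1$.

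**Case 2: $n^{1/6}\lesssim\lambda\ll n$.** Put $t=(\lambda/n)^{1/6}$ and $b=\max(b_n,n^{-3/10})$, so that $n^{-1/3}\ll b\ll t^2$. Take $\gamma_1=t$ and $\beta_1=b$.

By (12) and Lemma 2, we have $\hat d=O_p(t^3)$, $\hat c=O_p(t)$, $\hat\gamma_1=t\{1+o_p(1)\}$ and $\hat\theta-\theta=o_p(1)$. In particular, $\hat\theta$ is interior with probability tending to one.

On $\mathcal A$, keep $\hat\gamma$ fixed and consider the curve

$$c=\hat c+\tau,\qquad\sigma^2=\hat\sigma^2-(c^2-\hat c^2)\Lambda'(\hat\gamma_0),$$

$$\beta_0=\hat\beta_0-\tau\Lambda(\hat\gamma_0),\qquad\beta_1=\hat\beta_1-\tau\Lambda'(\hat\gamma_0)\hat\gamma_1 .$$

At $\tau=0$, the derivative of $L$ along this curve is $\hat\gamma_1^2s_1+\hat c\hat\gamma_1s_2+\hat c^2s_3$, where the functions

$$s_1=L_\mu z_1^2\int_0^1(1-y)\Lambda''(\gamma_0+y\gamma_1z_1)\,dy,\qquad s_2=2L_vz_1\int_0^1\Lambda''(\gamma_0+y\gamma_1z_1)\,dy,\qquad s_3=3L_\kappa$$

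are evaluated at $\hat\theta$. Each is a conditional score multiplied by a function of $x$, so Lemma 3(ii) applies. The derivative of $l$ along the curve is therefore $O_p(t^2\cdot nt^3)=O_p(\lambda/t)$.

Since $\hat\beta_1\ne0$ on $\mathcal A$, the penalty is differentiable at $\tau=0$. Its derivative has modulus $\lambda|\Lambda'(\hat\gamma_0)\hat\gamma_1|/|\tilde\beta_1|$, which is of order $\lambda t/b\gg\lambda/t$. At an interior minimum the two derivatives must agree, so $P_\theta(\mathcal A)\to0$.

**Case 3: $\lambda\gtrsim n$.** Take $\beta_1=b$ as in Case 2. Then $\lambda/|\tilde\beta_1|\gg n$ in probability, whereas $\sup_\Theta|\partial l/\partial\beta_1|=O_p(n)$. Hence $\hat\beta_1=0$ with probability tending to one. This completes the proof of (i).

*Proof of (ii) and (iii).* Let $\theta\in\Theta(b_n,b_n)$, and put $\zeta=n^{1/3}b_n\to\infty$. Let $\mathcal N$ index the zero slopes of $\theta$. Let $g$ be the largest $|\pi_j(\gamma)|$ over the zero outcome slopes, with $g=0$ if there are none. Define

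$$G=|\gamma_*|+n^{-1/6},\qquad M=1+g/G^2 .$$

By (6), $M\lesssim1/G\le n^{1/6}$. Write $d_+=\hat d+n^{-1/2}$ and $\eta=\lambda/M$. We claim that, if $\eta\to\infty$, then

$$\sqrt n\,d_+=O_p(1+\eta/\zeta)\qquad\text{and}\qquad P(\hat\theta_j=0\text{ for all }j\in\mathcal N)\to1. \tag{13}$$

For every $\bar\theta\in\Theta$,

$$|\bar c-c|\,G^2\lesssim d(\theta,\bar\theta)+n^{-1/2}. \tag{14}$$

If $|\gamma_*|\ge n^{-1/6}$, this follows from the term $eD$ in (7), since $m=2$. Otherwise it follows from $e^3\lesssim d$. Applying (7) and (14) to $\tilde\theta$ shows that

$$\max_{j\in\mathcal N}|\tilde\theta_j|\le WM/\sqrt n\qquad\text{for some } 1\le W=O_p(1).$$

Now put $e=|\hat c-c|$ and $T=\sum_{j\in\mathcal N}|\hat\theta_j|$. By (7), $eg\lesssim\hat d+T$. Adding (14) gives $eG^2M\lesssim d_++T$. Since $GM\lesssim1$,

$$\sum_j|\hat\theta_j-\theta_j|\lesssim\hat d+eG\lesssim\frac{d_++T}{GM}\le\frac{n^{1/6}(d_++T)}{M}.$$

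With probability tending to one, the nonzero slopes have weights at most $2/b_n$. On this event,

$$\lambda\sum_{j\notin\mathcal N}\frac{|\theta_j|-|\hat\theta_j|}{|\tilde\theta_j|}\lesssim\frac{\eta\sqrt n\,(d_++T)}{\zeta}. \tag{15}$$

Thus (11) gives

$$nd_+^2+\frac{\eta\sqrt n\,T}{W}\lesssim O_p(1)+\frac{\eta\sqrt n\,(d_++T)}{\zeta}.$$

Since $W/\zeta\to0$ in probability, the term in $T$ on the right is absorbed on the left. This proves the first part of (13).

By Lemma 3(ii), every partial derivative of $l$ at $\hat\theta$ is now $O_p(nd_+)=o_p(\eta\sqrt n)$. For $j\in\mathcal N$, the penalty coefficient $\lambda/|\tilde\theta_j|$ is at least $\eta\sqrt n/W$. With probability tending to one, moving a nonzero $\hat\theta_j$ with $j\in\mathcal N$ towards zero would therefore decrease (3). This proves the second part of (13).

In (ii), $\eta\gtrsim\lambda_nn^{-1/6}\to\infty$, so by (13) no false variable is selected. By (8) and (12), the slope errors are $O_p\{(\lambda_n/n)^{1/3}\}=o_p(b_n)$, so no true variable is omitted.

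For (iii), consider the point of the path with $\lambda=M\zeta^{1/2}$. By (13) and (8), it has $\hat d=O_p(n^{-1/2})$, and it has the true support with probability tending to one. Its optimality in (3), together with (15), gives $l(\hat\theta_\lambda)\ge l(\theta)-o_p(1)$. This value of $\lambda$ depends on $\theta$, but the argument at (9) requires only that such a point lie on the path. That argument, with $\alpha=1/3$, proves (iii). ∎
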